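# Model-free Calibration of Summed Change Point Statistics: The Sum over All Splits Is Worth Two Independent Tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** The CUSUM penalized likelihood ratio (CPLR) statistic of Xing, Shang, Miao and Du adds two-sample log-likelihood ratios over the splits of a sequence. We ask how much independent evidence such a sum contains. Bounds for arbitrary dependence count it as one test. We prove that the average over all splits counts as two, for every sample size, every exchangeable null law and every choice of two-sample statistics. The constant two cannot be increased. The proof rests on a new Brascamp–Lieb inequality for the initial segments of a random permutation. It yields finite-sample p-values for the CPLR, and a Monte Carlo test that reaches p-values of order $n^{-2}$ with one random split per location. The untrimmed CPLR test has Bahadur efficiency at least 0.72 for every mid-sample change and at least 0.94 for every linear drift between smooth densities. Finally, the best weighting of the splits is worth $2\log\log n+O(1)$ tests, although Gaussian theory suggests order $\log n$.

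**Key words:** Bahadur efficiency; Brascamp–Lieb inequality; change point detection; e-value; penalized likelihood

## 1. Introduction

Many change point tests are assembled from two-sample tests. Given observations $\boldsymbol x_1,\dots,\boldsymbol x_n$, one compares the first $\tau$ with the last $n-\tau$ and then aggregates over $\tau$. Xing et al. [in press] make each comparison with a penalized log-likelihood ratio $PLR^\tau$, computed from nonparametric density estimates, and aggregate by summing: $CPLR=\sum_\tau PLR^\tau$. They identify the dependence among the summands as the main theoretical obstacle, and their control of the type-I error is asymptotic.

Adding log-likelihood ratios is the way to combine independent experiments. Here all the summands come from the same data, so the sum must be discounted. This paper asks by how much. To what power can the product of the likelihood ratios be raised while keeping null expectation at most one, whatever the distribution, kernel and smoothing parameter?

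**Example:** *Screening many records.* The seizure study of Xing et al. [in press] has 137 records. A Bonferroni correction at level 0.05 requires p-values below $3.7\times10^{-4}$. An ordinary permutation test then needs more than 2,700 recomputations of the CPLR per record, each with two density fits per split. For $n=1000$ and 5% trimming, the test of Section 2.3 can reach $8.4\times10^{-5}$ at the cost of one recomputation.

Existing calibrations fall into three groups. The first uses limit theory. Averaged statistics were studied by Andrews and Ploberger [1994] in parametric models and by Erlemann et al. [2020] for Cramér–von Mises tests. For a Gaussian mean, the limit is the law of Anderson and Darling [1952], whose largest eigenvalue is $1/2$. The number two is therefore classical in that limit, but this says nothing about finite samples or general statistics. The second group recomputes the entire scan under permutations, as in Matteson and James [2014] and Zhao and Feng [2026], and in Hore and Ramdas [2026] for localization. This is exact, but its resolution is the reciprocal of the number of scans. The third group merges p-values or e-values under arbitrary dependence [Vovk and Wang, 2020, 2021]. Such rules must allow all their inputs to coincide, so they cannot count the splits as more than one test.

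On the mathematical side, the closest results are the Brascamp–Lieb and entropy inequalities for random permutations of Carlen et al. [2006], Barthe et al. [2011], Bristiel and Caputo [2021] and Caputo and Salez [2024]. The sharp constants in these works concern families of blocks that treat all positions alike. The criterion for general families requires the functions affected by any one transposition to have total exponent at most one. Exchanging the first and last observations affects every split, so here it gives only Hölder's inequality.

We prove that arbitrary nonnegative two-sample statistics $g_\tau$ satisfy
$$
\mathbb E_\pi\prod_{\tau=1}^{n-1}g_\tau^{\,2/(n+1)}\le\prod_{\tau=1}^{n-1}(\mathbb E_\pi g_\tau)^{2/(n+1)},\tag{1.1}
$$
where $\mathbb E_\pi$ averages over permutations of the data. Hölder's exponent is $1/(n-1)$, and no exponent above $2/n$ is possible. Thus, for the equal weights used in the CPLR, the Gaussian constant holds without any model. This agreement fails for weights that emphasize the ends of the sample.

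Section 2 presents the inequality and the resulting tests. Section 3 derives their efficiency and shows that the constant is optimal for the CPLR itself. Section 4 treats general weights. Section 5 evaluates the bounds numerically, and Section 6 discusses their limits. All proofs are in the Supplementary Material at the end. They do not use the theorems of Xing et al. [in press].

## 2. Change Point Detection

### 2.1 Model Setup

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. The null hypothesis $H_0$ is that $\boldsymbol x_1,\dots,\boldsymbol x_n$ are exchangeable. Let $\pi$ be a uniform random permutation of $[n]$, put $A_\tau=\{\pi(1),\dots,\pi(\tau)\}$, and let $\mathbb E_\pi$ denote expectation over $\pi$ with the data fixed. A bound on $\mathbb E_\pi$ that holds for every data set is also a bound on the expectation under $H_0$.

A *split statistic* at $\tau$ is a statistic that is symmetric in the first $\tau$ observations and in the last $n-\tau$. On the permuted sample it is a function $g_\tau(A_\tau)$. If the observations are distinct, every function of $A_\tau$ arises in this way.

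**Definition 1** *Weights $w_1,\dots,w_{n-1}\ge0$ are valid if, for all nonnegative functions $g_\tau$ on the $\tau$-subsets of $[n]$,*
$$
\mathbb E_\pi\prod_\tau g_\tau(A_\tau)^{w_\tau}\le\prod_\tau\{\mathbb E_\pi g_\tau(A_\tau)\}^{w_\tau},
$$
*with the convention $0^0=1$. Their worth is $\sum_\tau w_\tau$.*

For independent experiments unit weights would be valid, and for identical experiments the total could not exceed one. The worth is therefore an effective number of independent tests.

Our main example has observations in $\mathcal X=[0,1]^d$ and a reproducing kernel Hilbert space $\mathcal H$ of bounded functions, with squared norm $J$. For $\lambda>0$ and $A\subset[n]$, the maximized penalized log-likelihood [Silverman, 1982] is
$$
L(A)=\sup_{\eta\in\mathcal H}\Big\{\sum_{i\in A}\eta(\boldsymbol x_i)-|A|\Big(\int_{\mathcal X}e^{\eta}-1\Big)-|A|\frac\lambda2J(\eta)\Big\}.\tag{2.1}
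$$
Put $PLR(A)=L(A)+L(A^c)-L([n])\ge0$ and $PLR^\tau=PLR([\tau])$. For a fixed nonempty set $\mathcal T\subset[n-1]$, let $CPLR=\sum_{\tau\in\mathcal T}PLR^\tau$. Up to sign conventions, $\mathcal T=\{n_0,\dots,n-n_0\}$ gives the statistic of Xing et al. [in press].

### 2.2 An Inequality for Split Statistics

For $a,b\ge0$ and $s,c\in[0,1]$, define
$$
\begin{aligned}
\mathrm{Ent}_s(a,b)&=sa\log a+(1-s)b\log b-\{sa+(1-s)b\}\log\{sa+(1-s)b\},\\
\Gamma_c(a,b)&=ca+(1-c)b-a^cb^{1-c}.
\end{aligned}
$$
Both are nonnegative and homogeneous of degree one. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(u,s)$ for that of Bernoulli$(u)$ with respect to Bernoulli$(s)$.

**Lemma 1** *For $a,b\ge0$ and $0<s<1$, we have $\mathrm{Ent}_s(a,b)\le\Gamma_{1-s}(a,b)$.*

At $s=1/2$ this is the two-point logarithmic Sobolev inequality of Gross [1975]. The usual extension to $s\ne1/2$ keeps the form $(\sqrt a-\sqrt b)^2$ and changes the constant [Diaconis and Saloff-Coste, 1996]. Lemma 1 instead uses the gap between the arithmetic and geometric means, with the weights reversed.

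**Lemma 2** *Let $\varphi$ be a probability density on $[0,1]$ with distribution function $F$. Put $a(s)=F(s)/s$ and $b(s)=\{1-F(s)\}/(1-s)$. For every nonincreasing, locally Lipschitz $c:(0,1)\to(0,1)$,*
$$
\int_0^1\big\{\Gamma_{c(s)}(a(s),b(s))-c'(s)\,\mathrm{kl}(F(s),s)\big\}\,ds\le\int_0^1\varphi\log\varphi.\tag{2.2}
$$
*In particular,*
$$
2\int_0^1\mathrm{kl}(F(s),s)\,ds\le\int_0^1\varphi\log\varphi.\tag{2.3}
$$

Inequality (2.3) says that comparing a random time with an independent uniform cut retains at most half of its relative entropy. A different entropic Hardy inequality, for running averages on a half-line, occurs in Zhao and Feng [2026].

To pass from one observation to $n$, give the observations i.i.d. uniform arrival times $V_1,\dots,V_n$ in $[0,1]$, and let $\pi$ sort them. Then $\pi$ is uniform and independent of the order statistics $V_{(1)}<\dots<V_{(n)}$.

**Lemma 3** *Let $\omega\ge0$ be integrable, and suppose that $\int_0^1\omega(s)\mathrm{kl}(F(s),s)\,ds\le\int_0^1\varphi\log\varphi$ for all densities $\varphi$. Put $W_\tau=\int_{V_{(\tau)}}^{V_{(\tau+1)}}\omega$. If $g_\tau\ge0$ and $\mathbb E_\pi g_\tau(A_\tau)\le1$ for all $\tau$, then $\mathbb E\prod_\tau g_\tau(A_\tau)^{W_\tau}\le1$. Moreover, the weights*
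$$
w_\tau=\int_0^1\omega(s)\binom n\tau s^\tau(1-s)^{n-\tau}\,ds
$$
*are valid.*

The proof combines two standard tools: tensorization of relative entropy, as in Ahlswede and Gács [1976], and the entropy duality of Carlen and Cordero-Erausquin [2009]. Taking $\omega=2$ gives our main result.

**Theorem 1** *Let $n\ge2$.*

*(a) The equal weights $w_\tau=2/(n+1)$ are valid, that is, (1.1) holds. Equal weights larger than $2/n$ are not valid.*

*(b) Let $\Delta_\tau=V_{(\tau+1)}-V_{(\tau)}$. If $g_\tau\ge0$ and $\mathbb E_\pi g_\tau(A_\tau)\le1$ for all $\tau$, then*
$$
\mathbb E\prod_{\tau=1}^{n-1}g_\tau(A_\tau)^{2\Delta_\tau}\le1.
$$
*For each $n$, this fails if $2$ is replaced by a larger constant.*

Include the trivial splits $\tau=0$ and $\tau=n$, with $g_0=g_n=1$. Part (a) then says that the *square* of the geometric mean of permutation e-values is an e-value. Taking indicators gives another reading: permutation tests of level $\gamma$ reject at all splits simultaneously with probability at most $\gamma^{2(n-1)/(n+1)}$.

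### 2.3 Control of the Type-I Error

Let $M=|\mathcal T|$ and $k=2M/(n+1)$. Define the two-sample normalizing constant and permutation p-value by
$$
\Lambda_\tau=\mathbb E_\pi e^{PLR(A_\tau)},\qquad p_\tau=\mathbb P_\pi\{PLR(A_\tau)\ge PLR^\tau\},
$$
and let $G$ be the geometric mean of the $p_\tau$, $\tau\in\mathcal T$.

For a Monte Carlo version, fix an integer $B\ge1$. For each $\tau\in\mathcal T$, draw $B$ uniform random $\tau$-subsets of $[n]$. All $BM$ draws are independent of each other and of the data. Let $N$ count the draws $A^*$ with $PLR(A^*)\ge PLR^{|A^*|}$.

**Theorem 2** *Under $H_0$, each of the following satisfies $\mathbb P(p\le\gamma)\le\gamma$ for all $\gamma\in(0,1)$:*
$$
\begin{aligned}
p_L&=\exp\Big\{-\frac2{n+1}\Big(CPLR-\sum_{\tau\in\mathcal T}\log\Lambda_\tau\Big)\Big\},\\
p_F&=\{eG\log(1/G)\}^k\ \text{ if }G\le1/e,\quad\text{and }p_F=1\text{ otherwise},\\
p_N&=\Big\{\frac{e(N+k)}{BM}\Big\}^k.
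\end{aligned}
$$
*The exact permutation p-value of the CPLR is at most $p_L$. The same statements hold for any real-valued split statistics in place of $PLR^\tau$.*

There is no condition on the dimension, the smoothing parameter or the smoothness of the null law. Even $\lambda$ and the kernel may depend on the unordered sample.

With a fraction $\alpha$ trimmed at each end, $k\to2(1-2\alpha)$. This exceeds Hölder's value $k=1$ whenever $\alpha<1/4$. Without trimming and with $B=1$, the smallest value of $p_N$ is asymptotic to $4e^2/n^2$, although only $n-1$ random splits are evaluated.

## 3. Efficiency of the CPLR Test

Theorem 1 is sharp over all split statistics. We now show that it is sharp for the penalized likelihood ratio itself, and we compute the evidence that it provides under abrupt and gradual changes.

**Assumption 1** *The space $\mathcal H$ is the Sobolev space of integer order $m>d/2$ on $[0,1]^d$. The densities $f_P\ne f_Q$ have logarithms in $\mathcal H$. The observations are independent, and $\boldsymbol x_i$ has density $f_{i/n}$, where $f_t=\{1-u(t)\}f_P+u(t)f_Q$. The function $u:[0,1]\to[0,1]$ is nondecreasing and is not constant on $(0,1)$.*

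A single change at $\theta$ corresponds to $u(t)=\mathbb 1(t>\theta)$. Let $f_t^-$, $f_t^+$ and $\bar f$ be the averages of $f_s$ over $s\in(0,t)$, $(t,1)$ and $(0,1)$. Put
$$
D(t)=t\,\mathrm{KL}(f_t^-\|\bar f)+(1-t)\,\mathrm{KL}(f_t^+\|\bar f),\qquad I=\int_0^1\mathrm{KL}(f_t\|\bar f)\,dt.
$$

**Lemma 4** *For this $\mathcal H$ there is a constant $C$ such that, for all $\ell\ge1$ and $0<\lambda\le1$,*
$$
Z_\ell:=\int_{\mathcal X^\ell}e^{L([\ell])}\,d\boldsymbol x_1\cdots d\boldsymbol x_\ell\le\exp\{C\lambda^{-d/(2m)}\}.
$$

This is a penalized version of the regret bounds of Opper and Haussler [1999] and Cesa-Bianchi and Lugosi [2001], and we use their method. It holds for arbitrarily short segments, so trimming will not be needed.

**Theorem 3** *Suppose that Assumption 1 holds, $\lambda\to0$ and $n\lambda^{d/(2m)}\to\infty$. Let $\mathcal T=\{n_0,\dots,n-n_0\}$, where $n_0=\max(1,\lceil\alpha n\rceil)$ and $0\le\alpha<1/2$. Put $\epsilon_n=\lambda+(n\lambda^{d/(2m)})^{-1}+\sqrt{(\log n)/n}$.*

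*(a) We have*
$$
-\frac1n\log p_L=2\int_\alpha^{1-\alpha}D(t)\,dt+O_P(\epsilon_n),
$$
*and the same expression is a lower bound for $-n^{-1}\log p_F$.*

*(b) If $\alpha>0$ and $B$ is fixed, then $\mathbb P(N=0)\to1$.*

*(c) Every sequence of p-values valid under $H_0$ satisfies $\mathbb P(-n^{-1}\log p\ge I+\epsilon)\to0$ for all $\epsilon>0$.*

Part (c) is the classical bound of Bahadur and of Raghavachari [1970]. It makes
$$
\mathrm{eff}_\alpha=\frac2I\int_\alpha^{1-\alpha}D(t)\,dt
$$
the Bahadur efficiency of $p_L$ relative to a test that knows the alternative. By Theorem 2, the exact permutation CPLR test is at least this efficient.

**Corollary 1** *Let $f_P$ and $f_Q$ be as in Assumption 1.*

*(a) For a change at the midpoint,*
$$
0.721<\frac1{2\log2}\le\mathrm{eff}_0\le4\log2-2<0.773.
$$

*(b) For the linear drift $u(t)=t$,*
$$
0.940<\frac{16\log2-10}{6\log2-3}\le\mathrm{eff}_0\le1.
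$$

*(c) For the linear drift, $\mathrm{eff}_\alpha\to1-6\alpha^2+4\alpha^3$ as $\|f_Q/f_P-1\|_\infty\to0$. Consequently, with $\lambda$ and $\mathcal T$ as in Theorem 3, the constant $2$ in $p_L$ cannot be replaced by any number larger than $2/(1-6\alpha^2+4\alpha^3)$.*

Hölder's inequality would certify only half of the efficiencies in (a) and (b). By (c), the constant two is optimal for the untrimmed CPLR, and it is within 1.5% of optimal at $\alpha=0.05$.

For a small linear drift, $D(t)$ is asymptotically proportional to $t(1-t)$. Then $2\int_0^1D$ exceeds $\max_tD(t)$ by a factor tending to $4/3$. In that case the sum carries more evidence than the largest single likelihood ratio.

## 4. Weighting the Splits near the Boundary

Statistics at neighboring splits are least correlated near the ends of the sample. One may therefore hope to gain evidence by giving those splits more weight.

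Gaussian theory suggests a large gain. For mean-shift likelihood ratios of a Gaussian bridge, the inequality in Definition 1 reduces to
$$
\sum_{\tau=1}^{n-1}w_\tau\frac{n\,y_\tau^2}{\tau(n-\tau)}\le\sum_{\tau=1}^n(y_\tau-y_{\tau-1})^2\qquad\text{whenever }y_0=y_n=0.
$$
By Hardy's inequality this holds for $w_\tau=1/\{8\min(\tau,n-\tau)\}$, and these weights have a sum of order $\log n$. The model-free answer is much smaller.

**Theorem 4** *Let $\kappa_n$ be the supremum of the worth over all valid weights. Then $\kappa_n\le2\log\log n+3$ for all $n\ge2$, and*
$$
\kappa_n=2\log\log n+O(1).
$$

The upper bound comes from a single unusual observation. If it falls near one end, it is significant at many scales at once. The lower bound comes from Lemma 3, with $\omega(s)$ close to $1/\{s\log(1/s)\}$ near zero and symmetric about $1/2$.

## 5. Numerical Illustration

Table 1 evaluates Theorem 2 for $n=1000$, $n_0=50$ and $B=1$, so that $M=901$ and $k\approx1.80$. The entries are values of the formulas, and no simulation is involved.

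We compare them with two benchmarks for arbitrary dependence. If all the $p_\tau$ equal one uniform variable, then $N$ is uniform on $\{0,\dots,M\}$. No increasing function of $N$ that is valid under arbitrary dependence can therefore go below $(N+1)/(M+1)$. For the geometric mean, the standard rule is $eG$ [Vovk and Wang, 2020].

| $N$ | $p_N$ | $(N+1)/(M+1)$ | $G$ | $p_F$ | $eG$ |
|---|---|---|---|---|---|
| 50 | $3.5\times10^{-2}$ | $5.7\times10^{-2}$ | $10^{-2}$ | $2.4\times10^{-2}$ | $2.7\times10^{-2}$ |
| 10 | $2.5\times10^{-3}$ | $1.2\times10^{-2}$ | $10^{-3}$ | $7.8\times10^{-4}$ | $2.7\times10^{-3}$ |
| 0 | $8.4\times10^{-5}$ | $1.1\times10^{-3}$ | $10^{-5}$ | $4.9\times10^{-7}$ | $2.7\times10^{-5}$ |

Table 1: P-values from Theorem 2 and benchmarks that ignore the nesting of the splits.

## 6. Discussion

The dependence among the summands of the CPLR can be controlled without approximating their joint law. The only facts needed are exchangeability and the nesting of the splits. The results therefore apply equally to rank, kernel, graph and energy statistics.

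The constants $\Lambda_\tau$ and the exact $p_\tau$ are usually expensive, so $p_N$ is the practical test for penalized likelihood. A full permutation test, when affordable, is less conservative. Serial dependence is not covered.

Theorem 1(b) is exact for each $n$, but the best deterministic equal weight is determined only to lie between $2/(n+1)$ and $2/n$. We have not proved that $2/n$ is valid. The corresponding constant for sums over several change points is also left open.

## Supplementary Material

Throughout, $\psi(y)=y\log y-y+1\ge0$.

### S.1 Proof of Lemma 1

By continuity and homogeneity, take $b=1$ and $0<a\ne1$. Put $v=\log a$ and $y(s)=1+s(a-1)$. We must show that
$$
h(s)=(1-s)a+s-a^{1-s}-sav+y(s)\log y(s)
$$
is nonnegative on $[0,1]$. Differentiation gives
$$
h'(s)=va^{1-s}-av+(a-1)\log y(s),\qquad h''(s)=\frac{(a-1)^2}{y(s)}-v^2a^{1-s}.
$$
Thus $h(0)=h(1)=h'(0)=h'(1)=0$. By Rolle's theorem, $h''$ has two zeros $s_1<s_2$ in $(0,1)$.

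The sign of $h''$ is that of the strictly convex function $(a-1)^2a^{s-1}-v^2y(s)$. Hence $h$ is convex on $[0,s_1]$ and $[s_2,1]$, and concave on $[s_1,s_2]$. The double zeros at $0$ and $1$ give $h\ge0$ on the outer intervals. Concavity then gives $h\ge0$ on the middle one. ∎

### S.2 Proof of Lemma 2

First let $\varphi$ be bounded away from zero and infinity. Then so are $a$ and $b$. Put $K(s)=\mathrm{kl}(F(s),s)$. Since $sa+(1-s)b=1$, we have $K=\mathrm{Ent}_s(a,b)$. Almost everywhere,
$$
K'=\varphi\log(a/b)+b-a,\qquad\{(1-s)\psi(b)\}'=b-1-\varphi\log b.
$$
Let $\Phi=cK-(1-s)\psi(b)$ and $\zeta=a^cb^{1-c}$. Then
$$
\Phi'=c'K+\varphi\log\zeta-ca-(1-c)b+1,
$$
and therefore
$$
\psi(\varphi)-\Phi'=\zeta\,\psi(\varphi/\zeta)+\Gamma_c(a,b)-c'K\ \ge\ \Gamma_c(a,b)-c'K.
$$
The function $\Phi$ is locally Lipschitz and tends to zero at both endpoints. Integrating, and using $\int\psi(\varphi)=\int\varphi\log\varphi$, proves (2.2).

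For general $\varphi$, truncate its values to $[1/j,j]$, renormalize, and let $j\to\infty$. The entropies and distribution functions converge, and Fatou's lemma applies to the nonnegative integrand on the left.

Finally, take $c(s)=1-s$. By Lemma 1 the integrand is at least $2K$, which proves (2.3). ∎

### S.3 Proof of Lemma 3

Let $\nu$ be the uniform law on $[0,1]^n$, and let $\mu$ have a density bounded away from zero and infinity. Put $\xi_i=\mathbb 1(V_i\le s)$. Let $\mu_s$ and $\nu_s$ be the laws of the set $A(s)=\{i:V_i\le s\}$. The chain rule and the convexity of $\mathrm{kl}(\cdot,s)$ give
$$
\begin{aligned}
\mathrm{KL}(\mu_s\|\nu_s)&=\sum_i\mathbb E_\mu\,\mathrm{kl}\big(\mu(V_i\le s\mid\xi_1,\dots,\xi_{i-1}),s\big)\\
&\le\sum_i\mathbb E_\mu\,\mathrm{kl}\big(\mu(V_i\le s\mid V_1,\dots,V_{i-1}),s\big).
\end{aligned}
$$
Integrate against $\omega$, apply the hypothesis to each conditional density, and use the chain rule again. This yields
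$$
\int_0^1\omega(s)\,\mathrm{KL}(\mu_s\|\nu_s)\,ds\le\mathrm{KL}(\mu\|\nu).\tag{S.1}
$$

We may assume that $g_\tau>0$, by passing to $(g_\tau+\epsilon)/(1+\epsilon)$ and letting $\epsilon\to0$. Put $g_0=g_n=1$ and $h(A)=\log g_{|A|}(A)$. Under $\nu$, the set $A(s)$ is uniform given its size, so $\mathbb E_\nu e^{h(A(s))}\le1$. The variational formula for relative entropy then gives $\mathbb E_\mu h(A(s))\le\mathrm{KL}(\mu_s\|\nu_s)$.

The variable
$$
Y=\int_0^1\omega(s)h(A(s))\,ds=\sum_{\tau=1}^{n-1}W_\tau\log g_\tau(A_\tau)
$$
is bounded. Choose $d\mu=e^Yd\nu/\mathbb E_\nu e^Y$. By (S.1),
$$
\log\mathbb E_\nu e^Y=\mathbb E_\mu Y-\mathrm{KL}(\mu\|\nu)\le0.
$$
This is the first assertion.

The $W_\tau$ are independent of $\pi$, and $\mathbb EW_\tau=\int\omega(s)\nu\{|A(s)|=\tau\}\,ds=w_\tau$. Jensen's inequality conditional on $\pi$ gives $\mathbb E_\pi\prod g_\tau(A_\tau)^{w_\tau}\le1$. Validity follows by homogeneity. ∎

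### S.4 Proof of Theorem 1

Both inequalities follow from (2.3) and Lemma 3 with $\omega=2$, since $\mathbb E\Delta_\tau=1/(n+1)$.

For sharpness, choose reals $y_1,\dots,y_n$ with $\sum y_i=0$ and $\sum y_i^2=n-1$. For any coefficients $a_j$,
$$
\mathrm{Var}\sum_ja_jy_{\pi(j)}=\sum_j(a_j-\bar a)^2.
$$
Put $U_\tau=\sum_{i\in A_\tau}y_i$. Then
$$
\sum_\tau\mathrm{Var}\,U_\tau=\sum_\tau\frac{\tau(n-\tau)}n=\frac{n^2-1}6,\qquad\mathrm{Var}\sum_\tau U_\tau=\frac{n(n^2-1)}{12}.
$$
Take $g_\tau=e^{\epsilon U_\tau}/\mathbb E_\pi e^{\epsilon U_\tau}$. As $\epsilon\to0$,
$$
\mathbb E_\pi\prod_\tau g_\tau^w=1+\frac{\epsilon^2}2\Big\{w^2\frac{n(n^2-1)}{12}-w\frac{n^2-1}6\Big\}+O(\epsilon^3).
$$
This exceeds one for small $\epsilon$ if $w>2/n$.

For (b), summation by parts gives $\sum_\tau\Delta_\tau U_\tau=-\sum_iy_iV_i$. This variable has mean zero and variance $(n-1)/12$. Hence
$$
\mathbb E\prod_\tau g_\tau^{c\Delta_\tau}=1+\frac{\epsilon^2}2\Big\{c^2\frac{n-1}{12}-c\frac{n-1}6\Big\}+O(\epsilon^3),
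$$
which exceeds one for small $\epsilon$ if $c>2$. ∎

### S.5 Proof of Theorem 2

We apply (1.1) with $g_\tau=1$ for $\tau\notin\mathcal T$.

Taking $g_\tau=e^{PLR(A_\tau)}/\Lambda_\tau$ shows that $1/p_L$ has permutation mean at most one. Markov's inequality gives validity. Since the $\Lambda_\tau$ are permutation invariant, it also shows that the permutation p-value of the CPLR is at most $p_L$.

Each $p_\tau$ is a split statistic and, under permutation, is stochastically at least uniform. Taking $g_\tau=p_\tau^{-t}$ with $0\le t<1$ gives $\mathbb EG^{-tk}\le(1-t)^{-k}$. Thus $\mathbb P(G\le y)\le\{y^t/(1-t)\}^k$. For $y\le1/e$, choose $1-t=1/\log(1/y)$ to obtain
$$
\mathbb P(G\le y)\le\{ey\log(1/y)\}^k.
$$
The right side increases to one on $(0,1/e]$, so $p_F$ is valid.

Finally, let $0\le z<1$ and $r=(n+1)/2=M/k$. Given the data, $N$ is a sum of independent Binomial$(B,p_\tau)$ variables. Using $g_\tau=e^{-rB(1-z)p_\tau}$ in (1.1),
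$$
\mathbb Ez^N\le\mathbb E\prod_{\tau\in\mathcal T}e^{-B(1-z)p_\tau}\le\Big\{\int_0^1e^{-rB(1-z)y}\,dy\Big\}^k\le\{rB(1-z)\}^{-k}.
$$
For an integer $j\ge0$, take $z=j/(j+k)$, so that $z^{-j}\le e^k$. Then
$$
\mathbb P(N\le j)\le z^{-j}\,\mathbb Ez^N\le\{e(j+k)/(BM)\}^k.
$$
This bound increases in $j$, so $p_N$ is valid. ∎

### S.6 Proof of Lemma 4

Write $\bar\eta=\eta-\log\int e^\eta$. Since $\log y\le y-1$,
$$
L([\ell])\le\sup_\eta\Big\{\sum_{i\le\ell}\bar\eta(\boldsymbol x_i)-\ell\lambda J(\eta)/2\Big\}.
$$
The ball $\{J\le\rho^2\}$ has supremum-norm $\epsilon$-entropy at most $C(\rho/\epsilon)^{d/m}$ [Birman and Solomjak, 1967]. The map $\eta\mapsto\bar\eta$ is 2-Lipschitz in that norm, so the same bound holds for $\mathcal F_\rho=\{\bar\eta:J(\eta)\le\rho^2\}$.

Cover $\mathcal F_\rho$ by cells of radius $\epsilon$ with centers in $\mathcal F_\rho$. Consider a cell $\mathcal C$ with center $\eta_*$, and let $\mathbb E_*$ refer to i.i.d. sampling from $e^{\eta_*}$. For $\eta\in\mathcal C$ we have $\mathbb E_*(\eta-\eta_*)\le0$. Therefore
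$$
\int\sup_{\eta\in\mathcal C}e^{\sum_i\eta(\boldsymbol x_i)}\,d\boldsymbol x\le\mathbb E_*e^S,\qquad S=\sup_{\eta\in\mathcal C}\sum_{i\le\ell}\{(\eta-\eta_*)(\boldsymbol x_i)-\mathbb E_*(\eta-\eta_*)\}.
$$
We use the bounded differences inequality and Dudley's entropy bound [Boucheron et al., 2013]. The first gives $\log\mathbb E_*e^S\le\mathbb E_*S+\ell\epsilon^2/2$. Since $d<2m$, the second gives
$$
\mathbb E_*S\le C\sqrt\ell\int_0^\epsilon(\rho/y)^{d/(2m)}\,dy\le C\{\ell\epsilon^2+(\rho/\epsilon)^{d/m}\}.
$$
Sum over the cells and choose $\epsilon$ to balance the last two terms. This yields
$$
\log\int\sup_{\eta\in\mathcal F_\rho}e^{\sum_i\eta(\boldsymbol x_i)}\,d\boldsymbol x\le C(\ell\rho^2)^{d/(2m+d)}.
$$

Now divide $\mathcal H$ into the shells $j-1\le\ell\lambda J(\eta)/2<j$ for $j\ge1$. By Young's inequality,
$$
Z_\ell\le\sum_{j\ge1}\exp\{1-j+C(j/\lambda)^{d/(2m+d)}\}\le\sum_{j\ge1}\exp\{1-j/2+C'\lambda^{-d/(2m)}\}.
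$$
The claim follows because $\lambda\le1$. ∎

### S.7 Proof of Theorem 3

For $A\subset[n]$ with $|A|=\ell\ge1$, let $\bar u$ and $f_A$ be the averages of $u(i/n)$ and $f_{i/n}$ over $i\in A$.

*Step 1: comparison with i.i.d. sampling.* Every nonnegative symmetric function $\Psi$ of $(\boldsymbol x_i)_{i\in A}$ satisfies
$$
\mathbb E\Psi\le(\ell+1)\,\mathbb E_{\mathrm{iid}\,f_A}\Psi.\tag{S.2}
$$
To see this, generate each observation by first drawing a label $P$ or $Q$. Given the labels, the expectation of $\Psi$ depends only on the number $j$ of labels $Q$, and it is the same in both models. The cases $\bar u\in\{0,1\}$ are trivial.

In the original model, the count $j$ has probability at most $e^{-\ell\,\mathrm{kl}(j/\ell,\bar u)}$ [Hoeffding, 1963, Theorem 1]. In the i.i.d. model, its probability is this exponential times $\mathbb P\{\mathrm{Binomial}(\ell,j/\ell)=j\}$. The last factor is at least $1/(\ell+1)$, because $j$ is the mode. This proves (S.2).

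*Step 2: the cost of estimation.* For $m>d/2$, composition with smooth functions preserves bounded sets of $\mathcal H$ [Taylor, 2011, Chapter 13]. Hence
$$
J_*=\sup_{0\le v\le1}J\big(\log\{(1-v)f_P+vf_Q\}\big)<\infty.
$$
Put $R(A)=L(A)-\sum_{i\in A}\log f_A(\boldsymbol x_i)$. Taking $\eta=\log f_A$ in (2.1) gives $R(A)\ge-n\lambda J_*/2$. By (S.2), $\mathbb Ee^{R(A)}\le(n+1)Z_{|A|}$.

The statistic $\Lambda_\tau\ge1$ is symmetric in all the observations. Under i.i.d. sampling it has the same mean as $e^{PLR^\tau}$. Thus (S.2) and the lower bound on $R([n])$ give
$$
\mathbb E\Lambda_\tau\le(n+1)\,e^{n\lambda J_*/2}\,Z_\tau Z_{n-\tau}.
$$
Apply Lemma 4, Markov's inequality and a union bound. They show that $|R([\tau])|$, $|R([\tau]^c)|$, $|R([n])|$ and $\log\Lambda_\tau$ are all $O_P(n\lambda+\lambda^{-d/(2m)}+\log n)$, uniformly in $\tau$.

*Step 3: the leading term.* Apart from the three terms $R$, the statistic $PLR^\tau$ equals
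$$
\sum_{i\le\tau}\log\frac{f_{[\tau]}}{f_{[n]}}(\boldsymbol x_i)+\sum_{i>\tau}\log\frac{f_{[\tau]^c}}{f_{[n]}}(\boldsymbol x_i).
$$
The summands are independent and uniformly bounded. Relative entropy between mixtures of $f_P$ and $f_Q$ is Lipschitz in the mixing weights. By monotonicity, each block average $\bar u$ is within $1/|A|$ of the corresponding integral average. The sum therefore has mean $nD(\tau/n)+O(1)$. Hoeffding's inequality and Step 2 give
$$
\max_{1\le\tau<n}\big|PLR^\tau-\log\Lambda_\tau-nD(\tau/n)\big|=O_P(n\epsilon_n).\tag{S.3}
$$

*Step 4: conclusions.* The function $D$ is Lipschitz, and it is positive on $(0,1)$ by the assumptions on $u$. Summing (S.3) proves the expansion for $p_L$.

Markov's inequality gives $p_\tau\le\Lambda_\tau e^{-PLR^\tau}$, so $G^k\le p_L$. Since $p_F$ is nondecreasing in $G$, it follows that $-\log p_F\ge-\log p_L-O_P(\log n)$. This completes (a).

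If $\alpha>0$, then (S.3) shows that $B\sum_{\tau\in\mathcal T}p_\tau\to0$ in probability. This sum bounds the conditional probability that $N>0$, which proves (b).

For (c), let $Y_n=\sum_i\log(f_{i/n}/\bar f)(\boldsymbol x_i)$. Then $Y_n/n\to I$ in probability. Changing measure to the i.i.d. law with density $\bar f$ gives
$$
\mathbb P\{p\le e^{-n(I+\epsilon)}\}\le\mathbb P\{Y_n>n(I+\epsilon/2)\}+e^{-n\epsilon/2}\to0.\qquad∎
$$

### S.8 Proof of Corollary 1

For each $\boldsymbol x$, the function $\varphi_{\boldsymbol x}(t)=f_t(\boldsymbol x)/\bar f(\boldsymbol x)$ is a density on $[0,1]$. Let $F_{\boldsymbol x}$ be its distribution function. From the definitions,
$$
D(t)=\int\mathrm{kl}(F_{\boldsymbol x}(t),t)\,\bar f(\boldsymbol x)\,d\boldsymbol x,\qquad I=\int\Big\{\int_0^1\psi(\varphi_{\boldsymbol x})\Big\}\bar f(\boldsymbol x)\,d\boldsymbol x.
$$
It suffices to bound the ratio of $H_1=2\int_0^1\mathrm{kl}(F_{\boldsymbol x}(t),t)\,dt$ to $H_2=\int_0^1\psi(\varphi_{\boldsymbol x})$ for each $\boldsymbol x$.

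Put $z=(f_P-f_Q)/(f_P+f_Q)$, evaluated at $\boldsymbol x$, and $\beta_j=1/\{2j(2j-1)\}$. We use
$$
\mathrm{kl}(F,t)=t\,\psi\Big(\frac Ft\Big)+(1-t)\,\psi\Big(\frac{1-F}{1-t}\Big),\qquad\psi(1+y)=\sum_{l\ge2}\frac{(-y)^l}{l(l-1)}\quad(|y|\le1).
$$
In both cases below, the reflection $t\mapsto1-t$ changes the sign of $z$, so odd powers cancel. We also use the elementary fact that a ratio of power series with positive coefficients decreases on the positive axis if the ratios of their coefficients decrease.

(a) Here $\varphi_{\boldsymbol x}$ equals $1+z$ on $(0,1/2)$ and $1-z$ on $(1/2,1)$. Thus $H_2=\sum_j\beta_jz^{2j}$ and $H_1=\sum_jc_j\beta_jz^{2j}$, where
$$
c_j=4\int_0^{1/2}t\Big\{1+\Big(\frac t{1-t}\Big)^{2j-1}\Big\}dt.
$$
The $c_j$ decrease, and $c_1=4\log2-2$. Hence $H_1/H_2$ lies between $c_1$ and its value at $z=1$. At that point direct integration gives $H_1=1/2$ and $H_2=\log2$.

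(b) Here $\varphi_{\boldsymbol x}(t)=1+z(1-2t)$ and $F_{\boldsymbol x}(t)=t+zt(1-t)$. Thus
$$
H_2=\sum_{j\ge1}\frac{\beta_jz^{2j}}{2j+1},\qquad H_1=\sum_{j\ge1}\frac2{j+1}\,\frac{\beta_jz^{2j}}{2j+1}.
$$
The ratio decreases from one as $|z|$ grows. At $z=1$, we have $H_1=(8\log2-5)/3$ and $H_2=\log2-1/2$.

(c) In case (b), $\mathrm{kl}(F_{\boldsymbol x}(t),t)=z^2t(1-t)\{1+O(|z|)\}/2$ uniformly in $t$, and $H_2=z^2\{1+O(z^2)\}/6$. Therefore
$$
\mathrm{eff}_\alpha\to6\int_\alpha^{1-\alpha}t(1-t)\,dt=1-6\alpha^2+4\alpha^3.
$$
With a constant larger than the stated one, Theorem 3(a) would give an exponent above $I$ for some fixed small drift. This contradicts Theorem 3(c). ∎

### S.9 Proof of Theorem 4

*Upper bound.* Let $w$ be valid and put $r_\tau=\log(n/\tau)$. Fix $j\in[n-1]$. Take $g_\tau(A)=(n/\tau)\mathbb 1(1\in A)$ for $\tau\ge j$, and $g_\tau=1$ otherwise. Each $g_\tau$ has mean one, and the event $1\in A_j$ has probability $j/n$. Validity therefore implies
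$$
\sum_{\tau\ge j}w_\tau r_\tau\le r_j.
$$
Hence $H(r)=\sum_{\tau:r_\tau\le r}w_\tau r_\tau$ satisfies $H(r)\le r$ for all $r\ge0$.

For $\tau\le n/2$ we have $r_\tau\ge\log2$ and $1/r_\tau=1/\log n+\int_{r_\tau}^{\log n}r^{-2}dr$. It follows that
$$
\sum_{\tau\le n/2}w_\tau\le\frac{H(\log n)}{\log n}+\int_{\log2}^{\log n}\frac{H(r)}{r^2}\,dr\le1+\log\log n-\log\log2.
$$
Reversing time gives the same bound for $\tau\ge n/2$. Since $2-2\log\log2<3$, the upper bound follows.

*Lower bound.* For $0<s\le e^{-4}$, put
$$
r=\log(1/s),\qquad\delta=r^{-1/2},\qquad\omega_0(s)=\frac{1-\delta-s^\delta}{sr}>0.
$$
We claim that
$$
\Gamma_{1-\delta}(a,b)\ge\omega_0(s)\,\mathrm{Ent}_s(a,b)\qquad\text{for all }a,b\ge0.\tag{S.4}
$$
By homogeneity and continuity, take $b=1$ and $a>0$. Write $\Gamma(a)=(1-\delta)a+\delta-a^{1-\delta}$. This function is convex, with $\Gamma(1)=\Gamma'(1)=0$ and $\Gamma(1/s)\ge r\omega_0(s)$.

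Suppose first that $a\le1/s$. Let $q=\Gamma(1/s)/\psi(1/s)$. Since $\psi(1/s)\le r/s$, we have $q\ge s\omega_0(s)$. The function $h=\Gamma-q\psi$ satisfies $h(1)=h'(1)=h(1/s)=0$. Also $yh''(y)=\delta(1-\delta)y^{-\delta}-q$ is strictly decreasing, and by Rolle's theorem it vanishes at some $y_1\in(1,1/s)$. Thus $h$ is convex on $(0,y_1]$ and concave on $[y_1,1/s]$, so it is nonnegative on both. Therefore
$$
\Gamma(a)\ge\omega_0(s)\,s\psi(a)\ge\omega_0(s)\,\mathrm{Ent}_s(a,1),
$$
where the last step uses $\mathrm{Ent}_s(a,1)=s\psi(a)-\psi(sa+1-s)$.

Suppose next that $a\ge1/s$. Convexity gives $\Gamma(a)\ge(a-1)s\,\Gamma(1/s)\ge(a-1)sr\,\omega_0(s)$. Moreover,
$$
\partial_a\mathrm{Ent}_s(a,1)=s\log\frac a{sa+1-s}\le sr,
$$
so $\mathrm{Ent}_s(a,1)\le(a-1)sr$. This proves (S.4).

In Lemma 2, take $c(s)=1-\delta$ on $(0,e^{-4}]$, $c(s)=1/2$ on $[e^{-4},1/2]$, and $c(1-s)=1-c(s)$. This function is nonincreasing and locally Lipschitz. For $n>e^4$, let $\omega=\omega_0$ on $[1/n,e^{-4}]$, extend it symmetrically about $1/2$, and set it to zero elsewhere.

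We have $\Gamma_c(a,b)=\Gamma_{1-c}(b,a)$ and $\mathrm{Ent}_s(a,b)=\mathrm{Ent}_{1-s}(b,a)$. Hence (2.2) and (S.4) verify the hypothesis of Lemma 3. The resulting valid weights have worth
$$
2\int_{1/n}^{e^{-4}}\omega_0(s)\{1-s^n-(1-s)^n\}\,ds.
$$
On this range $\omega_0(s)\le1/s$ and $s^n+(1-s)^n\le2e^{-ns}$. The worth is therefore
$$
2\int_4^{\log n}\frac{1-r^{-1/2}-e^{-\sqrt r}}r\,dr-O(1)=2\log\log n-O(1).\qquad∎
$$

## References

R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925–939, 1976.

T. W. Anderson and D. A. Darling. Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Annals of Mathematical Statistics*, 23:193–212, 1952.

D. W. K. Andrews and W. Ploberger. Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica*, 62:1383–1414, 1994.

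F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *International Mathematics Research Notices*, 2011:2177–2216, 2011.

M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.

P. Caputo and J. Salez. Entropy factorization via curvature. arXiv:2407.13457, 2024.

E. A. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*, 19:373–405, 2009.

E. A. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods and Applications of Analysis*, 13:1–18, 2006.

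N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. *Machine Learning*, 43:247–264, 2001.

P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6:695–750, 1996.

R. Erlemann, R. Lockhart, and R. Yao. Cramér–von Mises tests for change points. arXiv:2010.07072, 2020.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083, 1975.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

R. Hore and A. Ramdas. Conformal changepoint localization. arXiv:2602.06267, 2026.

D. S. Matteson and N. A. James. A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association*, 109:334–345, 2014.

M. Opper and D. Haussler. Worst case prediction over sequences under log loss. In *The Mathematics of Information Coding, Extraction and Distribution*. Springer, 1999.

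M. Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. *Annals of Mathematical Statistics*, 41:1695–1699, 1970.

B. W. Silverman. On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10:795–810, 1982.

M. E. Taylor. *Partial Differential Equations III: Nonlinear Equations*. Springer, second edition, 2011.

V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107:791–808, 2020.

V. Vovk and R. Wang. E-values: calibration, combination and applications. *Annals of Statistics*, 49:1736–1754, 2021.

X. Xing, Z. Shang, H. Miao, and P. Du. Model-free multivariate change point detection and localization with statistical guarantee. *Statistica Sinica*, in press. doi:10.5705/ss.202024.0320.

P. Zhao and L. Feng. Nonparametric change-point detection and inference for high-dimensional distributions. arXiv:2609.14380, 2026.
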